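# A Short Proof of the Stability Criterion for Gaussian Processes in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes are the standard prior models in kernel-based impulse response identification. Khosravi and Smith showed that a jointly measurable Gaussian process with a stable mean, in discrete or continuous time, has almost surely stable realizations if its kernel is diagonally square root integrable (DSRI), and almost surely unstable realizations otherwise. This work gives a simpler, self-contained proof of that theorem. The harder direction consists of one application of Hölder's inequality followed by integration over time. It needs no level set, threshold, truncation, limit, or zero-one law. The same argument shows that this direction holds for every measurable mean, stable or not.

**Key words:** system identification; kernel-based methods; stable Gaussian processes; Hölder's inequality

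## 1 Introduction

Positive-definite kernels describe both Hilbert spaces of functions [1] and the covariances of Gaussian processes [2]. Since their introduction to linear system identification in [3], they have become a standard way of encoding prior knowledge about an impulse response [4]. The most basic such knowledge is bounded-input bounded-output (BIBO) stability. It is therefore important to know which Gaussian priors produce stable impulse responses.

In [5], it is shown that a zero-mean Gaussian process is almost surely stable when its kernel is diagonally square root integrable (DSRI). Khosravi and Smith [6, Theorem 15] completed this result: for a stable mean, the probability of stability is one if the kernel is DSRI, and zero otherwise. More recently, it is shown in [7] that non-Gaussian priors can be stable without a DSRI covariance.

The question also has a history in probability theory. Integrability of Gaussian sample paths is studied in [8], and the criterion is a Gaussian instance of Jeulin's lemma [9]; see [10, Theorem 3.1]. The simplest earlier arguments known to us are of two kinds. The first appears in Xue's proof of Jeulin's lemma ([11], as presented in [10, Proposition 3.2]) and in [6, Lemma 14]. It selects a level set of the path norm with positive probability, chooses a threshold depending on that probability, and discards at each time the outcomes below the threshold. The second is due to Shiga [10, Theorem 7.2]. It truncates the time axis, normalizes to a probability measure, applies Jensen's inequality, and passes to a limit. As stated there, it rules out stability with probability one, rather than with positive probability.

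In this work, we prove the full theorem of [6], for jointly measurable processes in discrete and continuous time, without any of these constructions. We divide the absolute value of each realization by one plus its norm. The result has integral at most one, and hence so does its mean. Hölder's inequality shows that this mean dominates a constant multiple of the standard deviation, and the constant is positive unless the process is almost surely unstable. This proves the necessity of the DSRI property, and it does so for an arbitrary measurable mean.

The ingredients have precedents. Weighting the outcomes before applying Tonelli's theorem is part of the level-set argument, where the weight is an indicator. The form of Hölder's inequality used here is the classical reverse Hölder inequality, and our computation is modeled on the derivation of Minkowski's inequality for exponents below one [12, Chapter VI]. Our contribution is the observation that, with one explicit weight, this inequality replaces the rest of the argument. Complete proofs are given in the appendix, and they use no result of [5]–[11].

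## 2 Notation and Preliminaries

The time set $\mathbb T$ is either $\mathbb Z_+$ with the counting measure, or $\mathbb R_+$ with the Lebesgue measure on its Borel sets. In both cases the measure is written $\mu$, so that one argument covers sums and integrals. For a measurable function $\mathrm v=(v_t)_{t\in\mathbb T}$, we put
$$
\|\mathrm v\|_1:=\int_{\mathbb T}|v_t|\,\mu(\mathrm dt)\in[0,\infty],
$$
and we call $\mathrm v$ a *stable impulse response* if this value is finite. Random variables are defined on a probability space $(\Omega,\mathscr G_\Omega,\mathbb P)$ with expectation $\mathbb E$. We use the conventions $1/\infty=0$ and $0\cdot\infty=0$.

Two textbook results are needed. Tonelli's theorem says that, for a non-negative jointly measurable function on $\mathbb T\times\Omega$, the partial integrals are measurable and $\mathbb E$ may be exchanged with $\int_{\mathbb T}$. Hölder's inequality with exponents $3$ and $3/2$ says that non-negative integrable random variables $a$ and $b$ satisfy
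$$
\big(\mathbb E[a^{1/3}b^{2/3}]\big)^3\le \mathbb E[a]\,\big(\mathbb E[b]\big)^2. \tag{1}
$$

## 3 Diagonally Square Root Integrable Kernels

This section recalls the condition that appears in the criterion. By a *kernel* we mean a symmetric measurable function $\Bbbk:\mathbb T\times\mathbb T\to\mathbb R$ for which all matrices $[\Bbbk(t_i,t_j)]_{i,j=1}^n$ are positive semidefinite. Its diagonal is non-negative and measurable, and we write
$$
\sigma_t:=\Bbbk(t,t)^{1/2},\qquad t\in\mathbb T.
$$

**Definition 1 ([5, 6]).** A kernel $\Bbbk$ is *diagonally square root integrable* (DSRI) if the quantity
$$
\mathscr M(\Bbbk):=\int_{\mathbb T}\sigma_t\,\mu(\mathrm dt)\in[0,\infty]
$$
is finite.

The next section relates $\mathscr M(\Bbbk)$ to the norm of the realizations.

## 4 Stable Gaussian Processes

Let $\mathrm m=(m_t)_{t\in\mathbb T}$ be a measurable real function and $\Bbbk$ be a kernel. As in [6], the notation $\mathrm g\sim\mathcal{GP}(\mathrm m,\Bbbk)$ means that $\mathrm g:\mathbb T\times\Omega\to\mathbb R$ is jointly measurable and has Gaussian finite-dimensional distributions with mean $\mathrm m$ and covariance $\Bbbk$. In particular, $g_t\sim\mathcal N(m_t,\sigma_t^2)$, and $\|\mathrm g\|_1$ is a random variable with values in $[0,\infty]$.

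**Definition 2 ([5]).** The process $\mathrm g$ is *stable* if $\mathbb P[\|\mathrm g\|_1<\infty]=1$.

The sufficiency of the DSRI property, known from [5], comes from the usual first-moment bound.

**Lemma 1.** *If $\mathrm g\sim\mathcal{GP}(\mathrm m,\Bbbk)$, then $\mathbb E\|\mathrm g\|_1\le\|\mathrm m\|_1+\mathscr M(\Bbbk)$.*

For the other direction, define the random weight $w$ and the number $\gamma$ by
$$
w:=\frac{1}{1+\|\mathrm g\|_1},\qquad \gamma:=\big(\mathbb E[w^{1/3}]\big)^3. \tag{2}
$$
Both lie in $[0,1]$, and $w$ vanishes exactly on the unstable realizations. The following lemma is the main step.

**Lemma 2.** *If $\mathrm g\sim\mathcal{GP}(\mathrm m,\Bbbk)$, then*
$$
\gamma\,\sigma_t\le 9\,\mathbb E\big[w|g_t|\big]\qquad\text{for all }t\in\mathbb T, \tag{3}
$$
*and consequently $\gamma\,\mathscr M(\Bbbk)\le 9$.*

The two lemmas give the main theorem. For a stable mean, it is exactly [6, Theorem 15].

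**Theorem 3.** *Let $\mathbb T$ be $\mathbb Z_+$ or $\mathbb R_+$, let $\mathrm m$ be measurable, let $\Bbbk$ be a kernel, and let $\mathrm g\sim\mathcal{GP}(\mathrm m,\Bbbk)$ be jointly measurable.*

*i) If $\mathrm m$ is stable and $\Bbbk$ is DSRI, then $\mathbb P[\|\mathrm g\|_1<\infty]=1$.*

*ii) If $\Bbbk$ is not DSRI, then $\mathbb P[\|\mathrm g\|_1<\infty]=0$.*

Since part ii) places no restriction on the mean, the stability of $\mathrm m$ can be made part of the criterion.

**Corollary 4.** *In the setting of Theorem 3, the process $\mathrm g$ is stable if and only if $\mathrm m$ is stable and $\Bbbk$ is DSRI. In every other case, almost all of its realizations are unstable.*

Inequality (3) has a direct interpretation. For every kernel, $v_t:=\mathbb E[w|g_t|]$ is a stable impulse response with $\|\mathrm v\|_1\le1$, because it is the average magnitude of the normalized realizations. If stable realizations occur with positive probability, then $\gamma>0$. The pointwise confidence band $m_t\pm\delta\sigma_t$ considered in [6], where $\delta>0$, then lies inside the band $m_t\pm 9\delta v_t/\gamma$, whose area is at most $18\delta/\gamma$.

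The proof of Lemma 2 uses Gaussianity only through a uniform bound on $\mathbb E|g_t/\sigma_t|^{-1/2}$. This explains the cube root in (2): the Cauchy–Schwarz inequality would call for the moment of order $-1$, which is infinite. It also marks the scope of the simplification. Jeulin's lemma in its general form assumes no negative moment, and we do not reprove it in that generality.

## 5 Conclusion

We have given a short proof of the DSRI criterion for jointly measurable Gaussian processes in discrete and continuous time. Sufficiency follows from the first absolute moment of a scalar Gaussian variable, and necessity from its absolute moment of order $-1/2$. Hölder's inequality and Tonelli's theorem carry these scalar bounds over to the realizations. The zero-one law is a by-product, and the necessity argument does not require centering the process.

## A Appendix

### A.1 Proof of Lemma 1

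For each $t$, we have $\mathbb E|g_t|\le|m_t|+\mathbb E|g_t-m_t|\le |m_t|+\sigma_t$. Integrating over $\mathbb T$ and applying Tonelli's theorem gives the claim. ∎

### A.2 Proof of Lemma 2

Inequality (3) is trivial if $\sigma_t=0$. Otherwise, $z:=g_t/\sigma_t$ is Gaussian with unit variance. Its density is at most $(2\pi)^{-1/2}<\tfrac12$, so
$$
\mathbb E|z|^{-1/2}\le 1+\frac12\int_{-1}^{1}|x|^{-1/2}\,\mathrm dx=3 .
$$
Apply (1) with $a=w|z|$ and $b=|z|^{-1/2}$. Since $a^{1/3}b^{2/3}=w^{1/3}$ almost surely, we get
$$
\gamma\le\mathbb E\big[w|z|\big]\,\big(\mathbb E|z|^{-1/2}\big)^2\le \frac{9}{\sigma_t}\,\mathbb E\big[w|g_t|\big],
$$
which is (3). Integrating (3) over $\mathbb T$, and using Tonelli's theorem and $w\|\mathrm g\|_1\le1$, we obtain
$$
\gamma\,\mathscr M(\Bbbk)\le 9\,\mathbb E\big[w\|\mathrm g\|_1\big]\le 9. \qquad ∎
$$

### A.3 Proof of Theorem 3

Part i) By Lemma 1, $\|\mathrm g\|_1$ has finite expectation, so it is almost surely finite.

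Part ii) If $\mathscr M(\Bbbk)=\infty$, then Lemma 2 forces $\gamma=0$. Hence $w=0$ almost surely, that is, $\|\mathrm g\|_1=\infty$ almost surely. ∎

### A.4 Proof of Corollary 4

The only case not covered by Theorem 3 is that of a DSRI kernel and an unstable mean. There, part i) applied to $\mathrm g-\mathrm m\sim\mathcal{GP}(\mathbf 0,\Bbbk)$ gives $\|\mathrm g-\mathrm m\|_1<\infty$ almost surely. Since $\infty=\|\mathrm m\|_1\le\|\mathrm g\|_1+\|\mathrm g-\mathrm m\|_1$, it follows that $\|\mathrm g\|_1=\infty$ almost surely. ∎
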